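# Sparse Projection Without Sparsity: Near-Optimal Association Tests for Positively Dependent Gaussian Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many subjects are needed to detect an association between a covariate and $q$ Gaussian responses when the covariance matrix is unknown and the best projection is not sparse. The signal is measured by $\Delta^2\le 1$, the largest heritability ratio over all projections. At fixed level and power, order $\sqrt q/\Delta^2$ subjects are necessary when the covariance is known, and at least $q$ when it is unrestricted. We prove that order $\sqrt q\log^4q/\Delta^2$ subjects suffice, for every direction of the effect, if the responses are only known to have nonnegative partial correlations. No sparsity, eigenvalue bound or ordering of the responses is assumed. The result also covers walk-summable covariances, a fixed number of additional latent factors, and constant-factor perturbations. The test combines a Hotelling-type statistic with an $L_1$-constrained projection in a frame learned from the data, and it requires an exhaustive search. A second test, defined by convex programs of polynomial size, succeeds with order $q^{2/3}\log^5q$ subjects for walk-summable covariances and fixed $\Delta$.

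**Keywords:** heritability ratio; Hotelling's test; minimax testing; multivariate regression; projection regression; total positivity

## 1 Introduction

An imaging genetics study relates a covariate, such as a genotype, to many strongly correlated measurements. A contrast between two similar brain regions can carry a large signal even when neither region shows one. Exploiting such contrasts appears to require the inverse covariance matrix, and there are often far fewer subjects than measurements.

We consider the multivariate linear model

$$\mathbf Y=\mathbf{XB}+\mathbf E,\tag{1}$$

where $\mathbf X$ is a fixed $n\times p$ matrix of rank $p$ and the rows of $\mathbf E$ are independent $N_q(0,\Sigma)$. The matrix $\Sigma$ is unknown and positive definite, and $\Omega=\Sigma^{-1}$. The hypotheses are

$$H_0:\mathbf{CB}=0\quad\text{versus}\quad H_1:\mathbf{CB}\ne0.\tag{2}$$

Sun, Zhu, Liu and Ibrahim (2015) test (2) along the projection that maximizes a generalized heritability ratio. Their theory requires this projection to be sparse and $\Sigma$ to be well conditioned and consistently estimable in operator norm. They observed good power in two simulated settings where sparsity fails, and suggested extending the theory to non-sparse cases. In both settings, all partial correlations are nonnegative. We show that this property alone makes the non-sparse problem almost as easy as it is with known covariance.

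Classical high-dimensional tests replace $\Omega$ by the identity (Bai and Saranadasa, 1996; Chen and Qin, 2010), by a random projection (Lopes et al., 2011), or by a ridge estimator (Li et al., 2020). Sum-of-squares tests attain the known-covariance rate when $\Sigma$ has bounded condition number, but their guarantees deteriorate as that number grows.

More recent tests use a sparse precision matrix (Cai et al., 2014), a neighborhood structure (arXiv:1712.01798), a sparse optimal direction (Liu et al., 2021; Das et al., 2026), or a spiked covariance (arXiv:2612.45183). For dense regression alternatives, Verzelen and Gassiat (2018) and Carpentier and Verzelen (2019) work with a known or well-conditioned covariance.

A separate literature treats nonnegative partial correlations, also called total positivity or MTP$_2$ (Karlin and Rinott, 1983). Under this constraint the maximum likelihood estimator exists with very few observations (Slawski and Hein, 2015; Lauritzen et al., 2019). Sparse graphs can be learned without a condition number bound (Kelner et al., 2020). The closest result is that of Soloff et al. (2020), who show that the estimator has Stein loss of order $\sqrt{\log q/n}$ per coordinate. That loss averages over directions, so it does not give power against a particular alternative. We know of no earlier test with a power guarantee in terms of the heritability ratio that is uniform over this class when $q>n$.

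This paper gives such a test, and its sample size is optimal up to a factor $\log^4q$. The main tool is a structure theorem: every covariance matrix in the class is approximated by a weighted sum of rank-one matrices whose supports overlap very little. It implies that the directions undervalued by a fitted precision matrix are nearly sparse in a frame computed from the fit. A sparse projection can therefore repair the fit, even though the signal is dense.

Section 2 introduces the frames and the tests, and Section 3 states the upper and lower bounds. Sections 4 and 5 contain examples and discussion. The proofs are in Section 6.

## 2 Sparse Projection in a Learned Frame

### 2.1 Model Setup and Heritability Ratio

Until Section 2.5, $\mathbf C$ is a nonzero row vector. Let $\hat{\mathbf B}$ be the least squares estimator, and put

$$\sigma_C^2=\mathbf C(\mathbf X^T\mathbf X)^{-1}\mathbf C^T,\qquad Z=(\mathbf C\hat{\mathbf B})^T/\sigma_C,\qquad\theta=(\mathbf{CB})^T/\sigma_C .$$

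Then $Z\sim N(\theta,\Sigma)$. Applying $\mathbf Y^T$ to an orthonormal basis of the orthogonal complement of the columns of $\mathbf X$ gives residual vectors $W_1,\dots,W_{n-p}$. These are independent $N(0,\Sigma)$ and independent of $Z$. The maximal heritability ratio is

$$\Delta^2=\max_{w\ne0}\frac{(w^T\theta)^2}{n\,w^T\Sigma w}=\frac{\theta^T\Omega\theta}{n}.\tag{3}$$

This is the criterion of Sun et al. (2015), with the tested covariate adjusted for the others.

A vector is $t$-sparse if it has at most $t$ nonzero entries. We write $\|v\|_A^2=v^TAv$, and $A\preceq A'$ if $A'-A$ is positive semidefinite. Let $\mathcal F_t$ be the closed convex cone of finite sums $\sum_e b_eb_e^T$ with $t$-sparse $b_e$.

We call $\Sigma$ *walk-summable* if $\Sigma^{-1}\in\mathcal F_2$. This is the class of Malioutov et al. (2006) together with its positive definite boundary. By Boman et al. (2005), a positive definite $P$ lies in $\mathcal F_2$ if and only if $DPD$ is diagonally dominant for some positive diagonal $D$. Every MTP$_2$ covariance, meaning $\Omega_{ij}\le0$ for $i\ne j$, is walk-summable.

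For an integer $m\ge0$ and $\kappa\ge1$, let $\mathcal S(m,\kappa)$ consist of all $\Sigma$ such that

$$\kappa^{-1}\Sigma_*\preceq\Sigma\preceq\Sigma_*,\qquad\Sigma_*=\Sigma_0+\Gamma\Gamma^T,\tag{4}$$

for some walk-summable $\Sigma_0$ and some $q\times m$ matrix $\Gamma$. Thus $\mathcal S(0,1)$ is the walk-summable class. It has $q(q+1)/2$ free parameters and unbounded condition number.

### 2.2 Frames with Small Overlap

Let $P$ be positive definite and $\Lambda\ge1$. A *$\Lambda$-frame* for $P$ is a family of at most $\Lambda q$ vectors $\phi_a\in\mathbb R^q$, with weights $\omega_a>0$, such that

$$\phi_a^TP\phi_a\le1,\qquad P^{-1}\preceq\Phi:=\sum_a\omega_a\phi_a\phi_a^T,\qquad\max_i\sum_{a:\,\phi_a(i)\ne0}\omega_a\le\Lambda.\tag{5}$$

Its *dual vectors* are $\psi_a=\Phi^{-1}\phi_a$. A single $\phi_a$ may have large support. The last condition limits only the total weight that touches each response.

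**Theorem 2.1** *Every positive definite $P\in\mathcal F_2$ has a $\Lambda_0$-frame, where $\Lambda_0=16\log_2^2(8q)$.*

The construction is explicit, and $\Lambda_0$ does not depend on the eigenvalues or the graph of $P$. It uses greedy vertex elimination and level sets of harmonic functions. Schild et al. (2018) used these two devices to prove localization of electrical flows. On regular meshes, the multilevel bases of Bramble et al. (1990) play a similar role.

The point of small overlap is that a sum of sparse squares is controlled in all directions by its values on the frame.

**Proposition 2.2** *For any $\Lambda$-frame of $P$, we have $\psi_a\psi_a^T\preceq P$ and $\sum_a\omega_a\psi_a\psi_a^T=\Phi^{-1}\preceq P$. Moreover, every $A\in\mathcal F_t$ satisfies*

$$A\preceq t\Lambda\sum_a\omega_a(\phi_a^TA\phi_a)\,\psi_a\psi_a^T.\tag{6}$$

### 2.3 Sparse Projection

Let $\mathcal A\subset\mathcal F_t$ be a compact convex set of candidate precision matrices. Let $K\ge1$, and let $s$ be a positive integer. A positive definite $P\in\mathcal A$, equipped with a $\Lambda$-frame, is a *$(K,s)$-center* of $\mathcal A$ if

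$$\sum_a\omega_a(\phi_a^TA\phi_a-K)_+\le Ks\qquad\text{for all }A\in\mathcal A.\tag{7}$$

Given a center $M$ with dual vectors $\psi_a$, define $T_1(z)=z^TMz$ and

$$T_2(z)=\max\Big\{v^Tz:\ v=\sum_ac_a\psi_a,\ \ \|c\|_1\le\sqrt s,\ \ vv^T\preceq4A,\ \ A\in\mathcal A\Big\}.\tag{8}$$

Problem (8) is convex in $(c,A)$. It modifies the sparse projection of Sun et al. (2015) in two ways. Sparsity is imposed in the dual frame, and the variance constraint need only hold for some candidate $A$.

**Proposition 2.3** *Suppose that $M$ and $P_0$ are both $(K,s)$-centers of $\mathcal A$, with $P_0\preceq\Omega$. Put $\gamma^2=t\Lambda K$. Then, for every $\theta\in\mathbb R^q$ and for $W\sim N(0,\Sigma)$,*

$$\|\theta\|_{P_0}\le\gamma\{T_1(\theta)^{1/2}+T_2(\theta)\},\tag{9}$$

$$\|\Sigma^{1/2}M\Sigma^{1/2}\|_F\le\gamma^2(\sqrt q+s),\tag{10}$$

$$E\,T_2(W)\le12\gamma\{s\log(2\Lambda q)\}^{1/2}.\tag{11}$$

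Inequality (9) says that the two statistics together see every signal, while (10) and (11) bound their noise. The matrix $P_0$ appears only in the analysis.

### 2.4 Test Procedure

Fix a level $\alpha$. We reserve the first $G=\lceil2/\alpha\rceil$ residual vectors for calibration. The remaining $N=n-p-G$ give $S=N^{-1}\sum_{i>G}W_iW_i^T$. We construct $\mathcal A$, $M$ and $s$ from $S$ in one of two ways.

**Test I (exhaustive search).** Given $m$ and $\kappa$, set

$$t=2m+2,\quad\Lambda=9(\Lambda_0+m),\quad k=\Big\lfloor\frac{N}{36t\log q}\Big\rfloor,\quad s=\Big\lceil\frac{4qt\Lambda}{k}\Big\rceil.$$

Let $\mathcal A_0$ be the set of matrices $\sum_{e=1}^{4q}b_eb_e^T$ with $t$-sparse $b_e$ such that

$$\Big\|\sum_ey_eb_e\Big\|_S\le\tfrac32\|y\|_2\qquad\text{for all $k$-sparse }y\in\mathbb R^{4q},\tag{12}$$

and let $\mathcal A$ be its convex hull. A *fit* is a positive definite $M\in\mathcal A_0$, together with a $\Lambda$-frame, such that

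$$v^TM^{-1}v\le36\kappa\,v^TSv\qquad\text{for all $tk$-sparse }v.\tag{13}$$

Choose any fit. If none exists, do not reject.

**Test II (convex programming).** Set

$$t=2,\quad\Lambda=\Lambda_0,\quad\varepsilon=13\sqrt{\log q/N},\quad s=\lceil12\Lambda\varepsilon q\rceil.$$

Let $M$ minimize $\mathcal L(A)=\operatorname{tr}(AS)-\log\det A$ over positive definite $A\in\mathcal F_2$, and give it the frame of Theorem 2.1. Take

$$\mathcal A=\{A\in\mathcal F_2:\ A\succ0,\ \mathcal L(A)\le\mathcal L(M)+3\varepsilon q\}.$$

The programs for $M$ and $T_2$ have $O(q^2)$ variables. The frame requires one linear program and polynomially many matrix operations.

**Rejection rule.** In both cases, reject $H_0$ if

$$T_j(Z)>\max_{1\le g\le G}T_j(W_g)\qquad\text{for }j=1\text{ or }j=2.\tag{14}$$

### 2.5 Extension to Multi-rank Cases

Suppose that $\mathbf C$ has $r$ linearly independent rows. Put $V=\mathbf C(\mathbf X^T\mathbf X)^{-1}\mathbf C^T$ and $\Theta=(\mathbf{CB})^TV^{-1/2}$. The maximal heritability ratio is then $\Delta^2=\max_w\|\Theta^Tw\|_2^2/(n\,w^T\Sigma w)$.

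Apply (14) at level $\alpha/r$ to each row of $V^{-1/2}\mathbf C$. At least one of these contrasts has ratio (3) of at least $\Delta^2/r$. The upper bounds below therefore hold for every fixed $r$, with constants depending on $r$.

## 3 Finite-Sample Theory

Throughout this section, model (1) holds with Gaussian errors, $q\ge3$, $p\le n/2$ and $\alpha,\beta\in(0,1)$.

**Theorem 3.1** *There is a constant $c=c(\alpha,\beta,m,\kappa)$ with the following property. If $n\ge c\log q$, Test I has level at most $\alpha$ for every positive definite $\Sigma$. Its power is at least $1-\beta-2/q$ whenever $\Sigma\in\mathcal S(m,\kappa)$ and*

$$n\Delta^2\ge c\Big(\sqrt q\,\log^4q+\frac{q\log^8q}{n}\Big).\tag{15}$$

*In particular, for $0<\Delta\le1$ and after enlarging $c$, it suffices that $n\ge c\sqrt q\log^4q/\Delta^2$.*

**Theorem 3.2** *There is a constant $c=c(\alpha,\beta)$ with the following property. If $n\ge c\log q$, Test II has level at most $\alpha$ for every positive definite $\Sigma$. Its power is at least $1-\beta-2/q$ whenever $\Sigma$ is walk-summable and*

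$$n\Delta^2\ge c\Big(\sqrt q\,\log^4q+\frac{q\log^{15/2}q}{\sqrt n}\Big).\tag{16}$$

For fixed $\Delta$, condition (16) holds once $n$ is a large multiple of $q^{2/3}\log^5q$.

The following benchmarks are standard; see Baraud (2002) for the first. We include their short proofs.

**Proposition 3.3** *Let $\Delta>0$.*

*(a) Any test of level $\alpha$ at $\Sigma=I$ has power at most $\alpha+\frac12\{\exp(n^2\Delta^4/(2q))-1\}^{1/2}$ at some alternative with $\Sigma=I$ and ratio $\Delta^2$.*

*(b) If $q>n$, any test that has level $\alpha$ for all positive definite $\Sigma$ has infimum power at most $\alpha$ over the alternatives with ratio $\Delta^2$ and unrestricted $\Sigma$.*

Fix $m$, $\kappa$, the level, and a target power between the level and one. For large $q$ and $\Delta\le1$, the minimax sample size over $\mathcal S(m,\kappa)$ then lies between constant multiples of

$$\frac{\sqrt q}{\Delta^2}\qquad\text{and}\qquad\frac{\sqrt q\log^4q}{\Delta^2}.$$

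Without a restriction on $\Sigma$, a fixed heritability ratio can be detected uniformly only when $q\le n$. Under positive dependence, $q$ can be of order $n^2/\log^8n$. Knowing $\Sigma$ exactly would not extend this beyond order $n^2$.

## 4 Examples

### 4.1 Two-Sample Tests

For two groups of size $n/2$ with mean difference $\delta$, we have $\Delta^2=\delta^T\Omega\delta/4$. Theorems 3.1 and 3.2 apply to every $\delta$ under independence, positive equicorrelation and first-order autoregression, which are the three structures in the two-sample study of Sun et al. (2015). They also apply to conditional autoregressive models with nonnegative weights, on a graph that may be unknown and dense.

To see why the scale (3) matters, let $\Sigma_{ij}=\varrho^{|i-j|}$, and let $\delta$ be supported on one interior coordinate. Then

$$4\Delta^2=\|\delta\|_2^2\,\frac{1+\varrho^2}{1-\varrho^2}.$$

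As $\varrho\to1$ with $\Delta$ fixed, the Euclidean distance and all marginal effects tend to zero. Conditions (15) and (16) do not change.

### 4.2 Regression with Dense Coefficients

Let $(y_i,x_i)$ be independent, identically distributed and centered Gaussian, with scalar $y_i$ and $\Sigma_x=\operatorname{Cov}(x_i)\in\mathcal S(m,\kappa)$. Suppose that the squared multiple correlation satisfies $R^2\le1/2$.

Given the $y_i$, the vectors $x_i$ follow model (1) with $p=1$ and $\Sigma_x/2\preceq\Sigma\preceq\Sigma_x$. Hence $\Sigma\in\mathcal S(m,2\kappa)$. Also $n\Delta^2\ge R^2\sum_iy_i^2/\operatorname{Var}(y_1)$, which is at least $nR^2/2$ with probability at least $1-e^{-n/16}$. Test I therefore detects arbitrary coefficient vectors with order $\sqrt q\log^4q/R^2$ observations, when both the design covariance and the noise variance are unknown.

## 5 Discussion

For Gaussian responses, a sign condition on the partial correlations can replace both sparsity of the optimal projection and operator-norm estimation of the covariance. For bounded heritability ratios, the cost in sample size is polylogarithmic.

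Several questions remain open. We do not know an efficient algorithm attaining (15), and we prove no computational lower bound. We have not shown that the logarithms are necessary, or that the term $q/n$ is sharp when $q>n^2$. The constants are large, and we make no claim about numerical performance. Finally, (14) uses about $2/\alpha$ residual vectors, so genome-wide significance levels would need another calibration.

## 6 Assumptions and Proofs

The proofs of Theorems 3.1 and 3.2 use the following conditions.

**Assumption A1.** Model (1) holds with Gaussian errors, $q\ge3$ and $p\le n/2$.

**Assumption A2.** We have $N\ge n/4$, with $k\ge1$ for Test I and $\varepsilon\le1/2$ for Test II.

**Remark.** Assumption A2 follows from $n\ge c\log q$. It implies that all principal submatrices of $S$ of order at most $t$ are almost surely positive definite. Hence $\operatorname{tr}(AS)$ is bounded below on $\mathcal F_t$ by a positive multiple of $\operatorname{tr}A$. It follows that both sets $\mathcal A$ are compact and that the minimizer in Test II exists. The conditions defining fits and frames are semialgebraic, so all choices can be made measurably in $S$.

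**Proof of Theorem 2.1** We first treat a positive definite, diagonally dominant $d\times d$ matrix $L$ with nonpositive off-diagonal entries. With the convention $f(0)=g(0)=0$, there are $c_{ij}\ge0$ such that

$$f^TLg=\sum_{0\le i<j\le d}c_{ij}\{f(i)-f(j)\}\{g(i)-g(j)\}.\tag{17}$$

*Step 1: harmonic functions.* For $x\in V\subset\{1,\dots,d\}$, let $h_{V,x}$ be the unique minimizer of $f^TLf$ subject to $f(x)=1$ and $f=0$ on $V\setminus\{x\}$. The vector $Lh_{V,x}$ vanishes outside $V$.

By (17), truncating a function to $[0,1]$ does not increase $f^TLf$. Uniqueness gives $0\le h_{V,x}\le1$. The sum $\sum_{x\in V}h_{V,x}$ is the minimizer subject to $f=1$ on $V$, so the same argument gives

$$\sum_{x\in V}h_{V,x}(i)\le1\qquad\text{for every }i.\tag{18}$$

*Step 2: an ordering.* Start with $V_d=\{1,\dots,d\}$ and $U_d\equiv1$. For $l=d,\dots,1$, choose $x_l\in V_l$ to minimize $\sum_iU_l(i)h_{V_l,x}(i)$ over $x$, and set

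$$h_l=h_{V_l,x_l},\qquad V_{l-1}=V_l\setminus\{x_l\},\qquad U_{l-1}(i)=U_l(i)\{1+h_l(i)\}.$$

By (18), the minimum is at most $l^{-1}\sum_iU_l(i)$. Therefore $\sum_iU_0(i)\le d\prod_{l=1}^d(1+1/l)=d(d+1)$. Since $1+x\ge2^x$ on $[0,1]$,

$$\sum_{l=1}^dh_l(i)\le\log_2\{d(d+1)\}\qquad\text{for every }i.\tag{19}$$

If $l<l'$, then $h_{l'}$ vanishes on $V_l$, which supports $Lh_l$. The $h_l$ thus form an $L$-orthogonal basis. Writing $e_l=h_l^TLh_l=(Lh_l)(x_l)$, we obtain

$$L^{-1}=\sum_lh_lh_l^T/e_l.\tag{20}$$

*Step 3: slicing.* Put $J=\lceil\log_2d\rceil$. Divide $[0,1]$ into $I_0=[0,2^{-J}]$ and $I_j=(2^{-j},2^{1-j}]$ for $1\le j\le J$. Let $g_{lj}(i)$ be the length of $[0,h_l(i)]\cap I_j$, so that $h_l=\sum_{j=0}^Jg_{lj}$.

Each $g_{lj}$ is a nondecreasing, 1-Lipschitz function of $h_l$ that vanishes at zero. In particular it vanishes on $V_l\setminus\{x_l\}$, and it equals $|I_j|$ at $x_l$. By (17),

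$$g_{lj}^TLg_{lj}\le g_{lj}^TLh_l=|I_j|e_l.$$

Define $\phi_{lj}=g_{lj}/(|I_j|e_l)^{1/2}$ and $\omega_{lj}=(J+1)|I_j|$. The first condition in (5) follows. Cauchy–Schwarz gives $h_lh_l^T\preceq(J+1)\sum_jg_{lj}g_{lj}^T$, so (20) gives the second condition.

For $j\ge1$, we have $g_{lj}(i)\ne0$ only if $2^{-j}<h_l(i)$. Hence, by (19),

$$\sum_{l,j:\,\phi_{lj}(i)\ne0}\omega_{lj}\le(J+1)\sum_l\{2^{-J}+2h_l(i)\}\le(J+1)[1+2\log_2\{d(d+1)\}]\le4\log_2^2(4d).$$

There are $d(J+1)$ vectors in all.

*Step 4: signs and scaling.* If $(\phi_a)$ is a frame for $DPD$ with $D$ positive diagonal, then $(D\phi_a)$ is a frame for $P$ with the same weights. We may therefore assume that $P$ is diagonally dominant. The matrix $P'=P+\lambda_{\min}(P)I$ is strictly diagonally dominant, and $P\preceq P'\preceq2P$.

Write $P'=D'+A_+-A_-$, where $D'$ is its diagonal and $A_\pm$ are the entrywise positive and negative parts of the remainder. Following Gremban (1996), put

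$$L=\begin{pmatrix}D'-A_-&-A_+\\-A_+&D'-A_-\end{pmatrix},\qquad Q=\frac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix}.$$

Steps 1–3 apply to $L$ with $d=2q$ and give a family $(\omega_a,\phi_a)$. Since $LQ=QP'$, the projection $QQ^T$ commutes with $L$. Consequently,

$$\|Q^T\phi_a\|_P\le\|Q^T\phi_a\|_{P'}\le\|\phi_a\|_L\le1,\qquad P^{-1}\preceq2Q^TL^{-1}Q\preceq\sum_a2\omega_a(Q^T\phi_a)(Q^T\phi_a)^T.$$

Each coordinate of $Q^T\phi_a$ involves two coordinates of $\phi_a$. The family $(2\omega_a,Q^T\phi_a)$ therefore has overlap at most $16\log_2^2(8q)$. It has at most $\Lambda_0q$ members. ∎

**Proof of Proposition 2.2** By (5), $\sum_a\omega_a\psi_a\psi_a^T=\Phi^{-1}\preceq P$. Also,

$$\psi_a^TP^{-1}\psi_a\le\psi_a^T\Phi\psi_a=\phi_a^T\Phi^{-1}\phi_a\le\phi_a^TP\phi_a\le1,$$

which is equivalent to $\psi_a\psi_a^T\preceq P$.

Every $z$ has the expansion $z=\sum_a\omega_a(\psi_a^Tz)\phi_a$. If $b$ is $t$-sparse, the indices with $b^T\phi_a\ne0$ have total weight at most $t\Lambda$. Cauchy–Schwarz yields

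$$(b^Tz)^2\le t\Lambda\sum_a\omega_a(b^T\phi_a)^2(\psi_a^Tz)^2.$$

Summing over the terms of $A=\sum_eb_eb_e^T$ proves (6). ∎

**Proof of Proposition 2.3** For $A\succeq0$, let $\mathcal B(A)=\{v:vv^T\preceq A\}$. This ellipsoid has support function $\|\cdot\|_A$. The set $\mathcal B=\bigcup_{A\in\mathcal A}\mathcal B(A)$ is compact and symmetric. It is convex because $\mathcal A$ is convex and $v\mapsto vv^T$ is convex in the semidefinite order. Since it contains $\mathcal B(M)$, it is the unit ball of a norm with $\|v\|_{\mathcal B}\le\|v\|_{M^{-1}}$.

For a center $P$, let $\mathcal D(P)$ be the convex hull of the vectors $\pm\sqrt s\,\psi_a$ from its frame. Then $T_2$ is the support function of $2\mathcal B\cap\mathcal D(M)$. By Proposition 2.2 and (7), every $A\in\mathcal A$ satisfies

$$A\preceq\gamma^2\Big(P+\sum_ar_a\psi_a\psi_a^T\Big)\qquad\text{for some }r_a\ge0\text{ with }\sum_ar_a\le s.\tag{21}$$

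Thus $\|z\|_A\le\gamma(\|z\|_P+\sqrt s\max_a|\psi_a^Tz|)$ for all $z$. Comparing support functions gives

$$\mathcal B\subset\gamma\{\mathcal B(P)+\mathcal D(P)\}\qquad\text{for }P=M\text{ and for }P=P_0.\tag{22}$$

We use the frame of $M$ to bound the signal and the frame of $P_0$ to bound the noise.

For (9), choose $w\in\mathcal B(P_0)$ with $w^T\theta=\|\theta\|_{P_0}$. By (22), $w/\gamma=u+v$ with $u\in\mathcal B(M)$ and $v\in\mathcal D(M)$. Since $\gamma\ge1$, we have $v=w/\gamma-u\in2\mathcal B$. Hence $u^T\theta\le T_1(\theta)^{1/2}$ and $v^T\theta\le T_2(\theta)$, proving (9).

Because $P_0\preceq\Omega$, every $v\in\mathcal B(P_0)$ satisfies $v^T\Sigma v\le1$. This includes the dual vectors of $P_0$. Apply (21) with $A=M$ and $P=P_0$, and conjugate by $\Sigma^{1/2}$. The first term in parentheses then has Frobenius norm at most $\sqrt q$, and the second has trace at most $s$. The Frobenius norm is monotone on positive semidefinite matrices, so (10) follows.

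For (11), we use Maurey's empirical method (Pisier, 1981), with the dual vectors of $M$. Let $\mathcal N$ consist of all nonzero averages of $s$ vectors from $\{\pm\sqrt s\,\psi_a\}$, repetitions allowed, each rescaled to have $\mathcal B$-norm one. Then $|\mathcal N|\le(2\Lambda q)^s$.

Given $v\in2\mathcal B\cap\mathcal D(M)$, let $\hat v$ be the average of $s$ independent draws from $\{\pm\sqrt s\,\psi_a\}$ with mean $v$. Since $\|\psi_a\|_{M^{-1}}\le1$, we have $E\|\hat v-v\|_{M^{-1}}^2\le1$, and hence $E\|\hat v\|_{\mathcal B}\le3$. Writing $v^Tz=E\hat v^Tz$ shows that

$$T_2(z)\le3\max_{u\in\mathcal N}|u^Tz|.$$

By (22), each $u\in\mathcal N$ equals $\gamma(u'+u'')$ with $u'\in\mathcal B(P_0)$ and $u''\in\mathcal D(P_0)$. There are at most $|\mathcal N|$ variables $u'^TW$, each of variance at most one. Each $|u''^TW|$ is at most $\sqrt s$ times the maximum of $|\psi^TW|$ over the dual vectors $\psi$ of $P_0$. The Gaussian maximal inequality gives

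$$E\max_{u\in\mathcal N}|u^TW|\le\gamma\Big\{\sqrt{2\log(2|\mathcal N|)}+\sqrt{2s\log(2\Lambda q)}\Big\}\le4\gamma\sqrt{s\log(2\Lambda q)}.$$

This proves (11). ∎

**Proof of Theorem 3.1** The level follows from Lemma 6.3 below.

We first show that every fit $P$ is a $(K,s)$-center with $K=81\kappa$. Let $A=\sum_eb_eb_e^T\in\mathcal A_0$. By (12) and (13), every $k$-sparse $y$ satisfies $\|\sum_ey_eb_e\|_{P^{-1}}^2\le K\|y\|_2^2$. Equivalently,

$$\sum_{e\in F}b_eb_e^T\preceq KP\qquad\text{whenever }|F|\le k.$$

Let $\tau_a$ count the indices $e$ with $b_e^T\phi_a\ne0$. Dividing these indices into groups of size at most $k$ gives

$$\phi_a^TA\phi_a\le K\lceil\tau_a/k\rceil\le K+K\tau_a/k.$$

Each of the $4q$ vectors $b_e$ meets frame vectors of total weight at most $t\Lambda$. Thus $\sum_a\omega_a\tau_a\le4qt\Lambda$, and (7) holds on $\mathcal A_0$. Its left side is convex in $A$, so it holds on $\mathcal A$.

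Next, apply Lemma 6.1 with $d=tk$. With probability at least $1-2/q$,

$$\tfrac12\|v\|_\Sigma\le\|v\|_S\le\tfrac32\|v\|_\Sigma\qquad\text{for all $tk$-sparse }v.\tag{23}$$

Take $P_0=\sum_eb_eb_e^T$ from Lemma 6.2. Since $P_0\preceq\Omega$, we have $\|\sum_ey_eb_e\|_\Sigma\le\|y\|_2$, so (23) implies (12). Since $P_0^{-1}\preceq9\kappa\Sigma$, (23) also implies (13) for $P_0$.

On this event $P_0$ is a fit. The procedure therefore finds a fit $M$, and both $M$ and $P_0$ are centers. Moreover,

$$\gamma^4=O(\log^4q),\qquad s=O(1+n^{-1}q\log^3q),$$

with constants depending on $m$ and $\kappa$. For large $c$, (15) implies the condition of Lemma 6.3, which gives the power bound.

Finally, suppose that $\Delta\le1$ and $n\ge c'\sqrt q\log^4q/\Delta^2$ with $c'\ge\max(2c,1)$. Then $n\ge c\log q$ and $q\log^8q/n\le\sqrt q\log^4q$, so (15) holds. ∎

**Proof of Theorem 3.2** The level again follows from Lemma 6.3. The likelihood comparison below is in the spirit of Soloff et al. (2020). Put $\chi(x)=x-1-\log x$, and note that $\chi(x)\ge(x-2)_+/2$.

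Optimality of $M$ over a cone gives $\operatorname{tr}(MS)=q$, and $\operatorname{tr}(AS)\ge\operatorname{tr}(AM^{-1})$ for all $A\in\mathcal F_2$. Hence, for $A\in\mathcal A$,

$$\sum_i\chi\{\lambda_i(AM^{-1})\}\le\mathcal L(A)-\mathcal L(M)\le3\varepsilon q.\tag{24}$$

By Lemma 6.1 with $d=2$, with probability at least $1-2/q$ we have $|v^TSv-v^T\Sigma v|\le\varepsilon v^T\Sigma v$ for all 2-sparse $v$. Work on this event. Summing over rank-one terms gives $|\operatorname{tr}(AS)-\operatorname{tr}(A\Sigma)|\le\varepsilon\operatorname{tr}(A\Sigma)$ for all $A\in\mathcal F_2$, including $\Omega$. Since $-\log(1-\varepsilon)\le2\varepsilon$, every positive definite $A\in\mathcal F_2$ satisfies

$$0\le\sum_i\chi\{(1-\varepsilon)\lambda_i(A\Sigma)\}\le\mathcal L(A)-\mathcal L(\Omega)+3\varepsilon q.\tag{25}$$

Taking $A=M$ shows that $\Omega\in\mathcal A$. For $A\in\mathcal A$, the right side of (25) is at most $6\varepsilon q$.

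Now let $P$ be either $M$ or $\Omega$, with its frame from Theorem 2.1. Since $\varepsilon\le1/2$, (24) and (25) imply that $\sum_i\{\lambda_i(AP^{-1})-4\}_+\le24\varepsilon q$ for $A\in\mathcal A$. Thus $A\preceq4P+R$ for some $R\succeq0$ with $\operatorname{tr}(RP^{-1})\le24\varepsilon q$.

Applying (6) to $P$ itself gives $P\preceq2\Lambda\Phi^{-1}$, that is, $\Phi\preceq2\Lambda P^{-1}$. Therefore

$$\sum_a\omega_a(\phi_a^TA\phi_a-4)_+\le\operatorname{tr}(R\Phi)\le48\Lambda\varepsilon q\le4s.$$

Both $M$ and $P_0=\Omega$ are $(4,s)$-centers. Here $\gamma^4=O(\log^4q)$ and $s=O(1+n^{-1/2}q\log^{5/2}q)$. Lemma 6.3 with $\kappa=1$ completes the proof. ∎

**Proof of Proposition 3.3** Let $u=\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf C^T/\sigma_C$, a unit vector. Any $\theta$ is realized by a coefficient matrix with $\mathbf{XB}=u\theta^T$.

For (a), give $\theta$ independent symmetric coordinates $\pm(n\Delta^2/q)^{1/2}$. The mixture likelihood ratio has null second moment

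$$\cosh(n\Delta^2/q)^q\le\exp\{n^2\Delta^4/(2q)\}.$$

The claim follows because total variation is at most half the square root of the $\chi^2$ divergence.

For (b), let the first $q-1$ columns $\mathbf Y'$ have independent standard normal entries. Let the last column be $\mathbf Y'b+\sqrt n\Delta u+\xi$, with independent $\xi\sim N(0,I_n)$. For each $b$, this is model (1) with $\Omega_{qq}=1$ and ratio $\Delta^2$. Omitting $\sqrt n\Delta u$ gives a null model.

Draw $b\sim N(0,h^2I)$. Given $\mathbf Y'$, the two laws of the last column are normal, with a fixed mean difference and common covariance $I_n+h^2\mathbf Y'\mathbf Y'^T$. Since $q-1\ge n$, the matrix $\mathbf Y'\mathbf Y'^T$ is almost surely nonsingular. By dominated convergence, the total variation distance between the two mixtures tends to zero as $h\to\infty$. ∎

**Lemma 6.1** *Let $1\le d\le N$. With probability at least $1-2/q$, every $d$-sparse $v$ satisfies*

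$$\big|\,\|v\|_S-\|v\|_\Sigma\big|\le3\sqrt{d\log q/N}\;\|v\|_\Sigma.$$

**Proof** We may assume that $d\le q$. All singular values of an $N\times d$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt d+x)$, except with probability at most $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this after whitening each of the at most $q^d$ sets of $d$ coordinates, with $x^2=2(d+1)\log q$. Finally, $\sqrt d+x\le3\sqrt{d\log q}$. ∎

**Lemma 6.2** *Let $\Sigma\in\mathcal S(m,\kappa)$, $t=2m+2$ and $\Lambda=9(\Lambda_0+m)$. There are $t$-sparse vectors $b_1,\dots,b_{4q}$ such that $P_0=\sum_eb_eb_e^T$ has a $\Lambda$-frame and satisfies $\Omega/(9\kappa)\preceq P_0\preceq\Omega$.*

**Proof** In the notation of (4), put $P_*=\Sigma_*^{-1}$, so that $\Omega/\kappa\preceq P_*\preceq\Omega$. Take the frame of $\Sigma_0^{-1}$ from Theorem 2.1 and append the columns $\Gamma_j$ with weight one. Since $P_*\preceq\Sigma_0^{-1}$ and $\Gamma_j\Gamma_j^T\preceq\Sigma_*$, this is a $(\Lambda_0+m)$-frame for $P_*$.

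We next show that $P_*\in\mathcal F_t$. Write $\Sigma_0^{-1}=HH^T$, where $H$ has 2-sparse columns, and put $U=H^T\Gamma$. By the Woodbury and Schur complement formulas,

$$z^TP_*z=\frac{\det(R_z^TR_z)}{\det(I_m+U^TU)},\qquad R_z=\begin{pmatrix}U&H^Tz\\I_m&0\end{pmatrix}.$$

By the Cauchy–Binet formula, the numerator is a sum of squared minors of order $m+1$. Each minor is a linear form in at most $m+1$ entries of $H^Tz$, and hence in at most $t$ entries of $z$.

Batson et al. (2012) prove the following. If $\sum_ev_ev_e^T=I_q$, there are weights $x_e\ge0$, at most $4q$ of them nonzero, with $I_q\preceq\sum_ex_ev_ev_e^T\preceq9I_q$. Apply this to the whitened rank-one terms of $P_*$ and divide by nine. We obtain $P_0$ of the required form with $P_*/9\preceq P_0\preceq P_*$. Multiplying the weights of the frame for $P_*$ by nine gives a $\Lambda$-frame for $P_0$. ∎

**Lemma 6.3** *Condition on $S$. Rule (14) has level at most $\alpha$ for every $\Sigma$. Suppose in addition that the hypotheses of Proposition 2.3 hold, with $P_0\succeq\Omega/(9\kappa)$. There is $c_1=c_1(\alpha,\beta)$ such that the power is at least $1-\beta$ whenever*

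$$n\Delta^2\ge36\kappa c_1\gamma^4\{\sqrt q+s\log(2\Lambda q)\}.$$

**Proof** Under $H_0$, the vectors $Z,W_1,\dots,W_G$ are exchangeable given $S$. Each of the two comparisons in (14) therefore succeeds with probability at most $1/(G+1)\le\alpha/2$.

Under the alternative, write $Z=\theta+W_0$ and $F=\|\Sigma^{1/2}M\Sigma^{1/2}\|_F$. By (9),

$$\max\{T_1(\theta),T_2(\theta)^2\}\ge c_1\gamma^2\{\sqrt q+s\log(2\Lambda q)\}.$$

Suppose that $T_1(\theta)$ attains this maximum. Then $T_1(\theta)\ge c_1F$ by (10). Failure to reject implies

$$T_1(\theta)\le2|\theta^TMW_0|+\max_{1\le g\le G}|T_1(W_g)-T_1(W_0)|.$$

We have $\operatorname{Var}(\theta^TMW_0)\le FT_1(\theta)$ and $\operatorname{Var}T_1(W_g)=2F^2$. The right side thus has mean at most $2\{FT_1(\theta)\}^{1/2}+2\sqrt GF$. By Markov's inequality, the failure probability is at most $2/\sqrt{c_1}+2\sqrt G/c_1$.

Suppose instead that $T_2(\theta)^2$ attains the maximum. Since $T_2$ is a seminorm, failure to reject implies $T_2(\theta)\le\sum_{g=0}^GT_2(W_g)$. By (11) and Markov's inequality, this has probability at most $12(G+1)/\sqrt{c_1}$.

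Both bounds are at most $\beta$ when $c_1$ is large enough. ∎
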